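# Nonparametric variance function estimation with a fixed number of replicates: the exact asymptotic minimax risk

Claude

*Autonomous unpublished manuscript*

## Summary

Each of $n$ units is measured a fixed number $m\ge2$ of times, with normal errors whose variance is an unknown function $g$ of the unit's unobserved random mean. The permutation SIMEX estimator of Carroll & Wang (2008) generally retains a nonvanishing bias, because its exact extrapolant is unknown. We construct a consistent estimator and determine the asymptotic minimax risk at a point $x_0$, including the constant. We assume that $g$ has a known upper bound $\sigma^2$, that $|g^{(r)}|\le L$ near $x_0$, and that the density of the means is bounded below and Hölder continuous at $x_0$. No smoothness is imposed elsewhere. The minimax root mean squared error is then asymptotic to $\mathcal K_rL\{4\sigma^2/(3m\log n)\}^{r/2}$, where $\mathcal K_r$ is Favard's constant. If the means lie in a known interval $[x_-,x_+]$ with $x_0$ in its interior, it is asymptotic to $\mathcal K_rL\{(x_0-x_-)(x_+-x_0)\}^{r/2}(\log\log n/\log n)^r$.

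*Some key words:* Blaschke product; Deconvolution; Favard constant; Heteroscedasticity; Measurement error; Minimax risk; Variance function estimation.

## 1. Introduction

Expression experiments involve many genes but few replicates, so variances are often estimated by pooling genes of similar mean. The means are not observed, and this makes estimation of the variance–mean function a measurement error problem.

Carroll & Wang (2008) showed that smoothing sample variances against sample means is generally inconsistent, and that direct simulation-extrapolation, SIMEX, is too. They proposed a permutation SIMEX estimator for three or more replicates. Their main result, Theorem 4, gives it a variance of order $(nh)^{-1}$ and a bias
$$
\sum_k d_k\,g_{PS}(x_0,\zeta_k)-g(x_0)+O(h^2).\tag{1}
$$
Here $h$ is the bandwidth, $g_{PS}(\cdot,\zeta_k)$ is the limiting fit at added noise level $\zeta_k$, and the $d_k$ are extrapolation weights. The leading difference in (1) does not depend on $n$, and they called for better extrapolants. We remove this term and determine how small the error of any method can be.

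Wang et al. (2009) treated parametric variance functions, and Staudenmayer et al. (2008) fitted Bayesian spline models. In Fan et al. (2010) and Nandy et al. (2026) the variance trend is a function of an observed intensity. Logarithmic rates for normal errors of known variance go back to Carroll & Hall (1988), Fan (1991) and Fan & Truong (1993). Delaigle & Meister (2007) allowed error laws that vary between units but do not depend on the latent variable. For density deconvolution with a known error law, Butucea & Tsybakov (2008) found exact constants over supersmooth classes, and Meister (2007) showed that compact support improves the rate. In the present problem the error variance is itself the unknown function. We know of no earlier minimax rate for it with a fixed number of replicates.

The model is
$$
Y_{i,j}=X_i+g^{1/2}(X_i)\varepsilon_{i,j},\qquad i=1,\ldots,n;\quad j=1,\ldots,m,\tag{2}
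$$
where the $X_i$ have unknown density $f_X$, the $\varepsilon_{i,j}$ are $N(0,1)$, and all these variables are independent. Throughout, $m\ge2$ is fixed and $0\le g\le\sigma^2$, with $\sigma^2$ known.

## 2. Measurement error and its correction

### 2.1. Exactly unbiased correction

Replacing $Y_{i,j}$ by $(Y_{i,j}-x_0)/\sigma$, we take $x_0=0$ and $\sigma=1$ in this section and in the Appendix. Let $\bar Y_i$ and $S_i$ be the sample mean and variance of unit $i$, and put $p=(m-1)/2$ and $U_i=pS_i$. Given $X_i=x$ and $g(x)=v$, the sufficient statistics $\bar Y_i$ and $U_i$ are independent. The first is $N(x,v/m)$, and the second is gamma with shape $p$ and scale $v$.

We aim to estimate
$$
\phi_q(t)=E[\{1-g(X)\}^qe^{\mathrm itX}],\qquad q=0,1,
$$
over as wide a band of frequencies as possible. Write $s=t^2/(2m)$. The conditional mean of $e^{\mathrm it\bar Y}$ is $e^{\mathrm itx-sv}$, so the factor $e^{-sv}$ must be removed. With $(p)_k=p(p+1)\cdots(p+k-1)$, the normalized Laguerre polynomials
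$$
\ell_k(u)=\sum_{j=0}^k\binom kj\frac{(-u)^j}{(p)_j}
$$
satisfy $E_v\ell_k(U)=(1-v)^k$. Hence
$$
\Psi_0=e^{\mathrm it\bar Y+s}\sum_{k\ge0}\frac{(-s)^k}{k!}\ell_k(U)\tag{3}
$$
is unbiased for $e^{\mathrm itx}$. This is a series form of the correction of Stefanski et al. (2005), which McIntyre & Stefanski (2011) used for density estimation. A standard argument gives its cost.

**Theorem 1.** *If a statistic $\Psi$ of one unit has mean $e^{\mathrm itx}$ for all real $x$ and all $0<v\le1$, then at $v=1$*
$$
E|\Psi|^2\ge E|\Psi_0|^2=e^{4s+o(s)},\qquad s\to\infty .
$$

Averaging an unbiased correction therefore works uniformly only up to $t^2\approx(m\log n)/2$. If the variance were known to equal one, $e^{\mathrm it\bar Y+s}$ would work up to $t^2\approx m\log n$. We next reach every threshold below $(3m\log n)/4$.

### 2.2. Nearly unbiased correction

We replace the exponential series in (3) by an analytic function that has small relative error on $[0,1)$ and is much smaller on the unit disc. For $\kappa\ge4/3$ and $0\le w<1$, define
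$$
M_\kappa(w)=\frac1\pi\sum_{k=1,3,5,\ldots}b_kw^{k/2},\qquad b_k=\frac4\pi\Big(\frac{\kappa-1}{k}+\frac{k}{k^2-4}\Big).\tag{4}
$$
All the $b_k$ are nonnegative, and $M_\kappa$ increases from $0$ to $\infty$. The value $4/3$ is critical because $b_1=4(\kappa-4/3)/\pi$.

Fix $\kappa>4/3$. Put $\Lambda=(\log n)/(2\kappa)$ and $T=\{2m(\Lambda-1)\}^{1/2}$, with $n$ large enough that $\Lambda\ge2$. Define $z_j$ by $\Lambda M_\kappa(z_j)=j$, and for $|z|<1$ let
$$
B(z)=\prod_{j\ge1}\frac{z_j-z}{1-z_jz},\qquad
F(z)=e^{-\Lambda z}\,\frac{\int_{-1}^ze^{\Lambda u}B(u)\,du}{\int_{-1}^0e^{\Lambda u}B(u)\,du}=\sum_{k\ge0}F_kz^k .\tag{5}
$$
For $|t|\le T$, set
$$
\hat\phi_q(t)=\frac1n\sum_{i=1}^ne^{\mathrm it\bar Y_i+s}\sum_{k\ge0}F_k\,(s/\Lambda)^k\,\ell_{k+q}(U_i).\tag{6}
$$

**Theorem 2.** *Let $\kappa>4/3$. There are $C,c>0$, depending only on $\kappa$, such that for every distribution of $X$ and every measurable $g$ with $0\le g\le1$,*
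$$
\sup_{|t|\le T}E|\hat\phi_q(t)-\phi_q(t)|^2\le Cn^{-c},\qquad q=0,1.
$$

### 2.3. The estimator of the variance function

Write $\psi^*(t)=\int\psi(x)e^{-\mathrm itx}dx$, and fix an integer $r\ge1$. Call $K$ *admissible* if it is a real Schwartz function, $K^*$ vanishes outside $[-1,1]$, $\int K=1$, and $\int u^kK(u)\,du=0$ for $0<k<r$. Put $K_j=(-1)^jK^{(j)}/j!$ and $h=1/T$, and for $0\le j,k<r$ let
$$
A_{jk}=h^{-1}E\{K_j(X/h)(X/h)^k\},\qquad a_j=h^{-1}E\{K_j(X/h)g(X)\}.\tag{7}
$$
These are the coefficients of local polynomial estimating equations. As in Delaigle et al. (2009), we deconvolve each coefficient separately.

*Step 1.* Compute $\hat\phi_0$ and $\hat\phi_1$ from (6).

*Step 2.* Each entry in (7) has one of the forms
$$
E\psi(X)=\frac1{2\pi}\int_{-T}^T\psi^*\phi_0,\qquad E\{\psi(X)g(X)\}=\frac1{2\pi}\int_{-T}^T\psi^*(\phi_0-\phi_1).
$$
Substitute $\hat\phi_q$ for $\phi_q$ to obtain $\hat A$ and $\hat a$.

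*Step 3.* Let $\hat g(0)$ be $(\hat A^{-1}\hat a)_0$, truncated to $[0,1]$. Set it to zero if $\hat A$ is singular.

## 3. Asymptotic results

We return to the original units, in which $h=\sigma/T\sim\{\kappa\sigma^2/(m\log n)\}^{1/2}$. Fix $I=[x_0-\eta,x_0+\eta]$, where $\eta>0$, and positive constants $L$, $H$, $f_0$ and $\alpha\le1$, with $2\eta f_0<1$. Let $\mathcal P$ be the class of pairs $(f_X,g)$ satisfying the following conditions.

*Condition 1.* The function $g$ is measurable, and $0\le g\le\sigma^2$.

*Condition 2.* On $I$, the derivative $g^{(r-1)}$ exists and is Lipschitz with constant $L$.

*Condition 3.* We have $f_X(x_0)\ge f_0$, and $|f_X(x)-f_X(x_0)|\le H|x-x_0|^\alpha$ for $x\in I$.

The first result is the counterpart of (1), with no extrapolation term.

**Theorem 3.** *Let $\kappa>4/3$ and let $K$ be admissible. For some $c>0$, uniformly over $\mathcal P$,*
$$
\operatorname{bias}\{\hat g(x_0)\}=O(h^r),\qquad \operatorname{var}\{\hat g(x_0)\}=O(n^{-c}).
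$$
*For a fixed member of $\mathcal P$ with $0<g(x_0)<\sigma^2$ and $g^{(r)}$ continuous near $x_0$,*
$$
\operatorname{bias}\{\hat g(x_0)\}=\frac{h^r}{r!}\,g^{(r)}(x_0)\int u^rK(u)\,du+o(h^r).
$$

For the main result, define
$$
\mathcal R_n(\mathcal P)=\inf_{\tilde g}\sup_{\mathcal P}\big[E\{\tilde g-g(x_0)\}^2\big]^{1/2},\qquad
\mathcal K_r=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}},
$$
where the infimum is over all estimators, including randomized ones. The first two Favard constants are $\mathcal K_1=\pi/2$ and $\mathcal K_2=\pi^2/8$.

**Theorem 4.** *In model (2), for all fixed integers $m\ge2$ and $r\ge1$,*
$$
\mathcal R_n(\mathcal P)=\{1+o(1)\}\,\mathcal K_rL\Big(\frac{4\sigma^2}{3m\log n}\Big)^{r/2}.\tag{8}
$$
*For each $\epsilon>0$ there are $\kappa>4/3$ and an admissible $K$, depending only on $r$ and $\epsilon$, for which the estimator of §2.3 asymptotically attains (8) within a factor $1+\epsilon$.*

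*Remark 1.* For $r=2$, the smoothness underlying (1), the risk is asymptotic to $\pi^2L\sigma^2/(6m\log n)$. The lower bound covers every SIMEX extrapolant, including those chosen from the data. None can deliver, uniformly over $\mathcal P$, the rate $n^{-2/5}$ suggested by dropping the leading difference in (1).

*Remark 2.* The lower bound with the factor $4/3$ uses the freedom of $(f_X,g)$ outside $I$, but the rate does not depend on it. Suppose that Condition 2 holds on the whole line and that $f_X$ is a suitable known analytic density. Then (8) remains an upper bound, and it is a lower bound once $4/3$ is replaced by $1$. This is proved in the Appendix.

A known range for the means changes the rate. Let $\mathcal P[x_-,x_+]$ consist of the members of $\mathcal P$ for which $f_X$ vanishes outside the bounded interval $[x_-,x_+]$.

**Theorem 5.** *If $I\subset(x_-,x_+)$, then for all fixed integers $m\ge2$ and $r\ge1$,*
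$$
\mathcal R_n(\mathcal P[x_-,x_+])=\{1+o(1)\}\,\mathcal K_rL\,\{(x_0-x_-)(x_+-x_0)\}^{r/2}\Big(\frac{\log\log n}{\log n}\Big)^r .
$$
*The same formula holds if Condition 2 is imposed on the whole line.*

## 4. Discussion

Under Conditions 1–3, two replicates suffice for consistency and no extrapolant is needed. When the means have a known bounded range, any fixed number of further replicates leaves the first-order risk unchanged. Without such a range, the risk is proportional to $m^{-r/2}$.

These are asymptotic statements about logarithmic rates. The exponent $c$ obtained in Theorem 3 is small when $\kappa$ is near $4/3$, and we make no claim about performance at the sample sizes of current experiments. We have not determined the exact constant in the setting of Remark 2, or when a positive lower bound on $g$ is added to the assumptions of Theorem 4. The proofs rely on normality of the errors.

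## Appendix

### Proofs

The reduction to $x_0=0$ and $\sigma=1$ replaces $L$ by $L\sigma^{r-2}$ and divides the risk by $\sigma^2$, so it suffices to treat that case. Positive constants $C$ and $c$ may change from line to line and do not depend on $n$. A unit point mass at $x$ is written $\delta_x$.

### Proof of Theorem 1

The Laguerre generating function is
$$
\sum_k\frac{(p)_k}{k!}\ell_k(u)w^k=(1-w)^{-p}\exp\{-uw/(1-w)\}.
$$
Put $z=1-v$. For small $w$ and $w'$, the product of two such series at $u=U$ has mean $\{(1-zw)(1-zw')-v^2ww'\}^{-p}$. Comparing coefficients gives, for $0\le v\le1$,
$$
E_v\ell_k(U)^2=\sum_{j=0}^k\frac{j!}{(p)_j}\Big\{\binom kjv^jz^{k-j}\Big\}^2\le2k+1,\tag{A1}
$$
because $j!/(p)_j\le j!/(1/2)_j\le2j+1$. At $v=1$ the same comparison shows that the $\ell_k(U)$ are orthogonal, with second moments $k!/(p)_k$.

Thus (3) converges in mean square, is unbiased, and at $v=1$ has second moment
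$$
e^{2s}\sum_k\frac{s^{2k}}{k!\,(p)_k}=e^{2s}\,\Gamma(p)s^{1-p}I_{p-1}(2s)=e^{4s+o(s)},
$$
where $I_{p-1}$ is the modified Bessel function. Since $(\bar Y,U)$ is complete and sufficient, $E(\Psi\mid\bar Y,U)=\Psi_0$. Jensen's inequality completes the proof. ∎

### Proof of Theorem 2

Let $G(z,w)=\log|(1-zw)/(z-w)|$ be the Green function of the unit disc with real pole $w$, and let
$$
V_\kappa(z)=\int_0^1G(z,w)\,dM_\kappa(w).
$$
We compute this potential and then discretize it, a standard technique in weighted approximation (Saff & Totik, 1997).

**Lemma A1.** *Let $\kappa\ge4/3$. Then $V_\kappa(z)=\kappa-1+z$ for $0\le z<1$, and*
$$
V_\kappa(z)=\kappa-1+z-b_1|z|^{1/2}+O(|z|^{3/2}),\qquad z\uparrow0.
$$

*Proof.* Put $\Theta(y)=\sum_{k\text{ odd}}b_ky^k$. The $b_k$ are the sine coefficients of $\kappa-1+\cos2\theta$ on $(0,\pi)$, those of even index being zero. Hence $\operatorname{Im}\Theta$ is the Poisson integral of the odd extension of this function. Define
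$$
W(y)=\kappa-1+\operatorname{Re}(y^2)-\operatorname{Im}\Theta(y),\qquad |y|<1,\ \operatorname{Im}y\ge0,
$$
and extend it by $W(\bar y)=W(y)$.

The function $W$ is bounded, continuous, and harmonic off the real diameter. It tends to zero at every point of the unit circle other than $\pm1$. Its distributional Laplacian is $-2\Theta'(u)\,du$ on the diameter, where $\Theta'\ge0$, so it is superharmonic.

By the Riesz decomposition, $W$ is the Green potential of $\Theta'(u)\,du/\pi$ plus its greatest harmonic minorant. That minorant is the limit of the Poisson integrals of $W$ over circles of radius tending to one, and it vanishes by bounded convergence. Since $\Theta'$ is even and $G(y,u)+G(y,-u)=G(y^2,u^2)$, we obtain $W(y)=V_\kappa(y^2)$. Taking $y$ real and then purely imaginary gives the two assertions. ∎

Now let $\kappa>4/3$ and $z_0=0$. Each cell $[z_{j-1},z_j]$ has $M_\kappa$-mass $1/\Lambda$. For $-1<z\le0$, the function $G(z,\cdot)$ decreases on $(0,1)$, so
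$$
\sum_{j\ge1}G(z,z_j)\le\Lambda V_\kappa(z).
$$
At $z=0$ this is the Blaschke condition. Thus $B$ is analytic in the disc with $|B|\le1$, and $B(z)\ge e^{-\Lambda V_\kappa(z)}$ on $(-1,0]$. As $b_1>0$, Lemma A1 gives $\nu>0$ and a subinterval of $(-1,0)$ on which $V_\kappa(z)\le\kappa-1+z-2\nu$. Therefore
$$
Z:=\int_{-1}^0e^{\Lambda u}B(u)\,du\ge c\,e^{-(\kappa-1-2\nu)\Lambda}.\tag{A2}
$$

Next let $z\in[z_l,z_{l+1}]$. The function $G(z,\cdot)$ increases to the left of $z$ and decreases to its right. Comparing each of the other cells with its endpoint nearer to $z$, and then using the Cauchy–Schwarz inequality, we get
$$
\sum_{j\ge1}G(z,z_j)\ge\Lambda V_\kappa(z)-\Lambda\int_{z_l}^{z_{l+1}}G(z,\cdot)\,dM_\kappa
\ge\Lambda V_\kappa(z)-\Big\{\Lambda\int_0^1G(z,\cdot)^2dM_\kappa\Big\}^{1/2}.
$$
The last integral is bounded uniformly in $z$. Indeed, $b_k\le C/k$ gives $M_\kappa'(w)\le Cw^{-1/2}/(1-w)$. With $w=\tanh u$ and $z=\tanh u'$, the integral is at most
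$$
C\int_0^\infty(\log\coth|u-u'|)^2(1+u^{-1/2})\,du,
$$
which is bounded by Hölder's inequality. Hence
$$
e^{\Lambda z}|B(z)|\le e^{-(\kappa-1)\Lambda+C\sqrt\Lambda},\qquad0\le z<1.\tag{A3}
$$

We have $e^{\Lambda z}F(z)-1=Z^{-1}\int_0^ze^{\Lambda u}B(u)\,du$. Also $|F|\le2/Z$ in the disc, since $\operatorname{Re}(u-z)\le0$ on the segment from $-1$ to $z$. By (A2) and (A3),
$$
\sup_{0\le z<1}|e^{\Lambda z}F(z)-1|\le Ce^{-\nu\Lambda},\qquad \sup_k|F_k|\le Ce^{(\kappa-1-2\nu)\Lambda}.\tag{A4}
$$

For $|t|\le T$ we have $s\le\Lambda-1$. By (A1) and (A4), the contribution of one unit to the average (6) converges in mean square, with $L^2$ norm at most
$$
Ce^{(\kappa-2\nu)\Lambda}\sum_k(1-1/\Lambda)^k(2k+3)^{1/2}\le C\Lambda^2n^{1/2}e^{-2\nu\Lambda}.
$$
Given $X=x$, and with $z=1-g(x)$, its mean is $e^{\mathrm itx}z^qe^{sz}F(sz/\Lambda)$. By (A4) this is within $Ce^{-\nu\Lambda}$ of $e^{\mathrm itx}z^q$. The mean squared error is therefore at most $Ce^{-2\nu\Lambda}=Cn^{-\nu/\kappa}$. ∎

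### Proof of Theorem 3

The following lemma will also serve for Theorem 5. Let $R$ be the function with $R^{(k)}(0)=0$ for $k<r$ and $R^{(r)}=g^{(r)}1_I$ almost everywhere. On $I$ it is the Taylor remainder of $g$, and $|R(x)|\le L|x|^r/r!$ everywhere.

**Lemma A2.** *Let $K$ be admissible, let $\mathcal X\supset I$ be an interval, and let $h\to0$. Suppose that nonrandom functions $K_{j,h}$ converge pointwise to $K_j$ and satisfy $|K_{j,h}(u)|\le C(1+|u|)^{-2r-2}$ whenever $hu\in\mathcal X$. Define $A$ and $a$ by (7) with $K_{j,h}$ in place of $K_j$. Uniformly over the members of $\mathcal P$ with $f_X$ supported in $\mathcal X$,*
$$
(A^{-1}a)_0-g(0)=\int K(u)R(hu)\,du+o(h^r).\tag{A5}
$$
*Let $g_h$ be $(A^{-1}a)_0$ truncated to $[0,1]$. For small $h$, Step 3 applied to any $(\hat A,\hat a)$ gives*
$$
|\hat g(0)-g_h|\le C(\|\hat A-A\|+\|\hat a-a\|).\tag{A6}
$$

*Proof.* Condition 3 and $\int f_X=1$ bound $f_X(0)$ above. The Taylor polynomial of $g$ is bounded by $1+L\eta^r/r!$ on $I$, so the numbers $\beta_k=h^kg^{(k)}(0)/k!$, $k<r$, are uniformly bounded. The event $X\notin I$ therefore contributes $O(h^{r+2})$ to each entry of $A$ and of $a-A\beta$. By Condition 3 and dominated convergence, uniformly over the class,
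$$
\int_{|u|\le\eta/h}|K_{j,h}(u)f_X(hu)-K_j(u)f_X(0)|(1+|u|)^r\,du\to0 .
$$
For $j,k<r$, integration by parts shows that $\int K_j(u)u^kdu$ is one if $j=k$ and zero otherwise. Hence
$$
A=f_X(0)\,\mathrm{Id}+o(1),\qquad (a-A\beta)_j=f_X(0)\int K_j(u)R(hu)\,du+o(h^r).
$$
The last integral is $O(h^r)$ and $f_X(0)\ge f_0$, so (A5) follows.

Since $A^{-1}$ and $a$ are uniformly bounded, the map in Step 3 is uniformly Lipschitz on a ball of fixed radius about $(A,a)$. It takes values in $[0,1]$ everywhere, which gives (A6). ∎

Take $K_{j,h}=K_j$ and $\mathcal X=\mathbb R$. The transforms $\psi^*$ in Step 2 are bounded uniformly in $h$. Theorem 2, Minkowski's inequality and (A6) give $E\{\hat g(0)-g_h\}^2\le CT^2n^{-c}$. As $T^2=O(\log n)$, this proves the variance bound after decreasing $c$.

The bias bound now follows from (A5), because truncation cannot increase the error. Under the additional assumptions, the truncation in $g_h$ is eventually inactive and $h^{-r}R(hu)\to g^{(r)}(0)u^r/r!$. Dominated convergence gives the expansion. ∎

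### Proof of Theorem 4: upper bound

We use Krein's classical theorem on $L^1$ approximation by entire functions of exponential type; see Akhiezer (1956, Ch. V) and Littmann (2005). In the form needed here, it states that there is a real $D\in L^1(\mathbb R)$ with $D^*(t)=(\mathrm it)^{-r}$ for $|t|\ge1$ and $\|D\|_1=\mathcal K_r$.

Take any admissible $\tilde K$. Put $\Pi(x)=x^{r-1}1_{\{x>0\}}/(r-1)!$ and $D_0=\Pi-\tilde K*\Pi$. The moment conditions make $D_0$ bounded and rapidly decreasing, and $D_0^{(r)}=\delta_0-\tilde K$. Thus $D-D_0$ is integrable, with Fourier transform supported in $[-1,1]$.

Let $\psi$ be a real Schwartz function with $\psi(0)=1$ and $\psi^*$ supported in $[-1,1]$. The functions $(D-D_0)\{(1-\tau)x\}\psi(\tau x)$ are Schwartz, have transforms supported in $[-1,1]$, and tend to $D-D_0$ in $L^1$ as $\tau\downarrow0$. Given $\epsilon>0$, choose one of them, $D_1$, with $\|D_0+D_1\|_1\le\mathcal K_r+\epsilon$.

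The kernel $K=\tilde K-D_1^{(r)}$ is admissible, and $(D_0+D_1)^{(r)}=\delta_0-K$. Since $R(0)=0$, integration by parts gives
$$
\Big|\int K(u)R(hu)\,du\Big|\le(\mathcal K_r+\epsilon)Lh^r.\tag{A7}
$$
By the proof of Theorem 3, the maximal root mean squared error is at most
$$
\{\mathcal K_r+\epsilon+o(1)\}L\{\kappa/(m\log n)\}^{r/2}.
$$
Both $\epsilon$ and $\kappa-4/3$ can be taken arbitrarily small. ∎

### Proof of Theorem 4: lower bound

We use the two-point bound. If two members of a class have values of $g(0)$ differing by $2d$, and their data distributions are at total variation distance $o(1)$, then the minimax root mean squared error is at least $d\{1-o(1)\}$. To see this, integrate the sum of the two squared errors, which is at least $2d^2$, against the minimum of the two densities. By sufficiency we may work with $(\bar Y,U)$. A chi-squared divergence of $o(1/n)$ for one unit gives total variation distance $o(1)$ for the sample.

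Let $\varphi_w$ be the $N(0,w)$ density and $\gamma_v$ the density of $U$ at scale $v$. For a finite signed measure $\mu$ on $\mathbb R\times(0,1]$, put
$$
q_{x,v}(y,u)=\varphi_{v/m}(y-x)\gamma_v(u),\qquad Q(\mu)=\int q_{x,v}\,\mu(dx,dv).
$$
The next lemma shows that a variance near one can be imitated by a signed combination of smaller variances.

**Lemma A3.** *Let $1<\kappa<4/3$. There are $0<z_*<z'<z''<1$ and $\nu>0$ with the following property. For all large $\Lambda$ there are $O(\Lambda)$ points $w_j\in[z',z'']$ and real continuous functions $c_j$ such that, for $0\le z\le z_*$,*
$$
|c_j(z)|\le e^{(w_j-z-\nu)\Lambda},\tag{A8}
$$
$$
\Big[\int\Big\{\gamma_{1-z}-\sum_jc_j(z)\gamma_{1-w_j}\Big\}^2\gamma_1^{-1}\Big]^{1/2}\le e^{-(\kappa-1+z+\nu)\Lambda}.\tag{A9}
$$

*Proof.* Write $M=M_{4/3}$, fix $\lambda$ with $3(\kappa-1)<\lambda<1$, and put
$$
V(z)=\lambda\int_{z'}^{z''}G(z,w)\,dM(w).
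$$
For this measure $b_1=0$, so $M(w)=O(w^{3/2})$ and $\int_0^{z'}G(0,w)\,dM(w)=o(z')$ as $z'\to0$. By Lemma A1, $\int_0^1G(0,w)\,dM(w)=1/3$. We can therefore choose $z'$ small, and then $z''$ near one, so that $V(0)$ exceeds both $\kappa-1$ and $\lambda/3-(1-\lambda)z'$. By continuity there are $z_*\in(0,z')$ and $\nu>0$ with
$$
V(z)-z\ge\max\{\kappa-1,\ \lambda/3-(1-\lambda)z'\}+2\nu,\qquad0\le z\le z_*.\tag{A10}
$$

Let the $w_j$ be the points of $[z',z'']$ at which $\lambda\Lambda M$ is an integer. Define
$$
B_0(z)=\prod_j\frac{w_j-z}{1-w_jz},\qquad c_j(z)=\frac{B_0(z)}{B_0'(w_j)(z-w_j)} .
$$
For $z\in[0,z_*]$, the function $G(z,\cdot)$ is decreasing and uniformly bounded on $[z',z'']$. Comparing the sum with the integral gives $|B_0(z)|\le Ce^{-\Lambda V(z)}$. Comparing each $w_l$, $l\ne j$, with the adjacent cell on the side of $w_j$ gives
$$
-\log|B_0'(w_j)|\le\sum_{l\ne j}G(w_j,w_l)\le\lambda\Lambda V_{4/3}(w_j)=\lambda\Lambda(1/3+w_j).
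$$
Together with (A10), these bounds yield
$$
|c_j(z)|\le Ce^{\{\lambda w_j+(1-\lambda)z'-z-2\nu\}\Lambda}\le Ce^{(w_j-z-2\nu)\Lambda},
$$
which proves (A8).

By the residue theorem, for every integer $k\ge0$,
$$
e_k:=z^k-\sum_jc_j(z)w_j^k=\frac{B_0(z)}{2\pi\mathrm i}\oint_{|y|=1}\frac{y^k\,dy}{B_0(y)(y-z)} .
$$
As $|B_0|=1$ on the circle, $|e_k|\le C|B_0(z)|$. By (A8) we also have $|e_k|\le e^{2\Lambda}(z'')^k$ for large $\Lambda$.

Direct integration gives $\int\gamma_{1-z}\gamma_{1-w}/\gamma_1=(1-zw)^{-p}$. The integral in (A9) therefore equals $\sum_k(p)_ke_k^2/k!$. Use the first bound on $e_k$ for $k\le\Lambda^2$ and the second for $k>\Lambda^2$. The sum is then at most $\Lambda^Ce^{-2\Lambda V(z)}+e^{-c\Lambda^2}$, and (A10) gives (A9). ∎

Fix $1<\kappa<4/3$. For the rest of this proof put $\Lambda=(\log n)/(2\kappa)$, $T=(2m\Lambda)^{1/2}$ and
$$
\|q\|^2=\iint|q(y,u)|^2\,\frac{1+y^2}{\gamma_1(u)}\,dy\,du .
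$$

*Step 1: two oscillating curves.* Curves in opposite phase were used for manifold deconvolution by Genovese et al. (2012). Here the oscillation is an Euler spline. Let $\mathcal E_r$ be the $r$th periodic primitive of $\operatorname{sgn}\sin\theta$, each primitive having mean zero. Classically, $\max\mathcal E_r=\mathcal K_r$ and $\mathcal E_r(\theta+\pi)=-\mathcal E_r(\theta)$. With $\theta_*$ a maximizer and $v_0=1-z_*/2$, put
$$
g_\pm(x)=v_0\pm LT^{-r}\mathcal E_r(Tx+\theta_*).
$$
These functions satisfy Condition 2 on the whole line. For large $n$ they take values in $[1-z_*,1]$.

Take a smooth, nonnegative, compactly supported function that has integral less than one and equals a constant greater than $f_0$ on $I$. Let $f$ be its convolution with the Fejér kernel $(1-\cos\Omega x)/(\pi\Omega x^2)$. The convolution and its derivative converge uniformly as $\Omega\to\infty$, so $f$ satisfies Condition 3 for some fixed $\Omega$. Moreover, $f$ is entire, $f^*$ vanishes outside $[-\Omega,\Omega]$, and $|f(x+\mathrm iu)|\le Ce^{\Omega|u|}/(1+x^2)$.

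Let $\mu_\pm^0(dx,dv)=f(x)\,dx\,\delta_{g_\pm(x)}(dv)$ and $\Delta_0=\mu_+^0-\mu_-^0$. Since $g_-(x)=g_+(x+\pi/T)$,
$$
\Delta_0=E_\xi\big(\omega_\xi\otimes\delta_{g_+(\xi)}\big),\qquad
\omega_\xi=\frac{2\pi}T\sum_{k\in\mathbb Z}(-1)^kf(\xi+k\pi/T)\,\delta_{\xi+k\pi/T},\tag{A11}
$$
where $\xi$ is uniform on $[0,2\pi/T)$.

For $\psi=1$ and for $\psi=\varphi_{w/m}(y-\cdot)$, Poisson summation gives
$$
\int\psi\,d\omega_\xi=2\sum_{l\text{ odd}}(f\psi)^*(lT)e^{\mathrm ilT\xi}.
$$
The first choice shows that $\omega_\xi$ has total mass zero once $T>\Omega$. For the second, moving the contour from $x$ to $x-\mathrm itw/m$ gives, for $0<w\le1$,
$$
|(f\psi)^*(t)|\le e^{-wt^2/(2m)}\int|f(x-\mathrm itw/m)|\,\varphi_{w/m}(y-x)\,dx\le\frac{Ce^{-wt^2/(2m)+\Omega|t|}}{1+y^2}.
$$
Summing over $l$, we obtain, uniformly for $w$ in any compact subset of $(0,1]$,
$$
|\omega_\xi*\varphi_{w/m}(y)|\le Ce^{-w\Lambda+C\sqrt\Lambda}/(1+y^2).\tag{A12}
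$$

*Step 2: cancellation by smaller variances.* Write $z_\xi=1-g_+(\xi)$, and define
$$
\rho_j=E_\xi\{c_j(z_\xi)\,\omega_\xi*\varphi_{(w_j-z_\xi)/m}\},\qquad \Delta_1=\sum_j\rho_j(x)\,dx\otimes\delta_{1-w_j}.
$$
The measure $\Delta_1$ has total mass zero. Since $w_j-z_\xi\ge z'-z_*$, (A8) and (A12) show that its total variation is at most $C\Lambda e^{-\nu\Lambda+C\sqrt\Lambda}$. Normal variances add under convolution, so
$$
Q(\Delta_0-\Delta_1)(y,u)=E_\xi\Big[(\omega_\xi*\varphi_{(1-z_\xi)/m})(y)\Big\{\gamma_{1-z_\xi}(u)-\sum_jc_j(z_\xi)\gamma_{1-w_j}(u)\Big\}\Big].
$$
By Minkowski's inequality, (A9) and (A12),
$$
\|Q(\Delta_0-\Delta_1)\|\le Ce^{-(\kappa+\nu)\Lambda+C\sqrt\Lambda}=o(n^{-1/2}).\tag{A13}
$$

*Step 3: moving the correction out of $I$.* Let $J=\lceil\Lambda/(\log\Lambda)^{1/2}\rceil$. Let $\pi_0,\ldots,\pi_J$ be the Lagrange basis polynomials for the nodes $y_l=2\eta+l\eta/J$. For $x\in I$,
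$$
\sum_l|\pi_l(x)|\le\sum_l\frac{(4J)^J}{l!\,(J-l)!}\le(8e)^J .
$$
Form $\Delta_2$ from $\Delta_1$ by replacing $\delta_{(x,v)}$ with $\sum_l\pi_l(x)\delta_{(y_l,v)}$ whenever $x\in I$. Then $\Delta_2$ is carried by $I^c\times(0,1]$ and has total mass zero. Its total variation tends to zero because $J=o(\Lambda)$.

For $1-z''\le v\le1$, the map $x\mapsto q_{x,v}$ is entire in the norm $\|\cdot\|$, and $\|q_{x,v}\|\le Ce^{C|x|^2}$ for complex $x$. By Cauchy's estimates on $|x|=J^{1/2}$, its Taylor remainder after degree $J$ has norm at most $C^JJ^{-J/2}$ for $|x|\le3\eta$. Lagrange interpolation reproduces the Taylor polynomial, and $J\log J/\Lambda\to\infty$. Hence
$$
\|Q(\Delta_1-\Delta_2)\|\le C^JJ^{-J/2}=o(n^{-1/2}).\tag{A14}
$$

*Step 4: two members of $\mathcal P$.* Let $\Delta_2=\Delta_2^+-\Delta_2^-$ be the Jordan decomposition. The two parts have equal mass, which tends to zero. Let $\mu^c$ be the product of the Cauchy law conditioned on $I^c$ and $\delta_1$. Define
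$$
\mu_+=\mu_+^0+\Delta_2^-+\tau_n\mu^c,\qquad\mu_-=\mu_-^0+\Delta_2^++\tau_n\mu^c,
$$
where $\tau_n\to1-\int f>0$ is chosen to make both probability measures. Then $\mu_+-\mu_-=\Delta_0-\Delta_2$, and the last component ensures that $Q(\mu_-)\ge c\,\gamma_1(u)/(1+y^2)$. By (A13) and (A14), the chi-squared divergence of $Q(\mu_+)$ from $Q(\mu_-)$ is $o(1/n)$.

Over $I$, the measure $\mu_\pm$ has $x$-density $f$ and lies on the graph of $g_\pm$. It remains to place the rest on a graph. The map $(x,v)\mapsto q_{x,v}$ is bounded and continuous into $L^1$. We may therefore replace the part over $I^c$ by finitely many atoms with distinct $x$-coordinates in $I^c$, and then spread each atom uniformly over a short horizontal segment. This can be done so that mass is preserved, the projections of the segments are disjoint and miss $I$, and $Q(\mu_\pm)$ changes by at most $n^{-2}$ in $L^1$.

Each resulting measure is the law of $\{X,g(X)\}$ for a member of $\mathcal P$, where we set $g=1$ at points not yet covered. The two data distributions are at total variation distance $o(1)$, and the values of $g(0)$ differ by $2\mathcal K_rLT^{-r}$. Thus
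$$
\mathcal R_n(\mathcal P)\ge\{1-o(1)\}\,\mathcal K_rL\{\kappa/(m\log n)\}^{r/2}.
$$
Letting $\kappa\uparrow4/3$ completes the proof. ∎

### Proof of Remark 2

The upper bound is inherited from $\mathcal P$. For the lower bound, use Step 1 alone, now with $\int f=1$ and constants $1/2<\kappa<v_1<v_0<1$. The Fejér convolution satisfies $f(x)\ge c/(1+x^2)$, and $c\gamma_{v_1}\le\gamma_v\le C\gamma_1$ for $v_1\le v\le1$. With (A11) and (A12), this gives, for large $n$,
$$
Q(\mu_-^0)\ge\frac{c\,\gamma_{v_1}(u)}{1+y^2},\qquad|Q(\Delta_0)|\le\frac{Ce^{-v_1\Lambda+C\sqrt\Lambda}\,\gamma_1(u)}{1+y^2}.
$$
Since $v_1>1/2$, the integral $\int\gamma_1^2/\gamma_{v_1}$ is finite. The chi-squared divergence is therefore $O(e^{-2v_1\Lambda+C\sqrt\Lambda})=o(1/n)$. Apply the two-point bound to $(f,g_\pm)$ and let $\kappa\uparrow1$. ∎

### Proof of Theorem 5

The dependence on $x_0$ is the one familiar from the Nikolskii–Timan theory of polynomial approximation (Timan, 1963), and we use the same cosine substitution. Put $\varrho=(x_+-x_-)/2$ and $x(\theta)=x_-+\varrho(1-\cos\theta)$. Define $\theta_0\in(0,\pi)$ by $x(\theta_0)=0$, so that $\varrho\sin\theta_0=|x_-x_+|^{1/2}$. Fix $0<\epsilon<1$.

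*Upper bound.* Let $N=\lfloor(1-\epsilon)\log n/\log\log n\rfloor$ and $h=\varrho\sin\theta_0/N$. With $K$ as in (A7), define
$$
K_{j,h}\{x(\theta)/h\}=\sum_{l\in\mathbb Z}\big[K_j\{N(\theta-\theta_0+2\pi l)\}+K_j\{N(-\theta-\theta_0+2\pi l)\}\big].
$$
By Poisson summation the right side is an even trigonometric polynomial of degree at most $N$. It is thus a polynomial of degree at most $N$ in $x(\theta)$.

For $\theta\in[0,\pi]$, every argument of $K_j$ has modulus at least $N|\theta-\theta_0|$, and $|x(\theta)|/h\le CN|\theta-\theta_0|$. If $u=x(\theta)/h$ is held fixed, then $N(\theta-\theta_0)\to u$, while all the other arguments have modulus at least $cN(1+|l|)$. Since $K_j$ decreases rapidly, Lemma A2 applies with $\mathcal X=[x_-,x_+]$.

For $q=0,1$, the statistic
$$
\sum_{0\le j\le k/2}\frac{k!}{j!\,(k-2j)!}\,(-2m)^{-j}\,\bar Y^{k-2j}\,\frac{U^{j+q}}{(p)_{j+q}}\tag{A15}
$$
is unbiased for $E\{X^kg(X)^q\}$. This follows from $E_vU^j=(p)_jv^j$, conditional independence, and the Hermite identity for powers of a normal mean. For $k\ge1$ and $l\le k$,
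$$
\frac{k!}{j!\,(k-2j)!}\le2^kk^j,\qquad E\bar Y^{2l}\le(Ck)^l,\qquad E\Big\{\frac{U^j}{(p)_j}\Big\}^2\le\frac{(p)_{2j}}{(p)_j^2}\le C^j .
$$
Hence (A15) has $L^2$ norm at most $C^NN^{N/2}$ for $k\le N+r$.

The polynomials defining $A$ and $a$ have degree at most $N+r$ and are bounded by $C/h$ on $[x_-,x_+]$. Expansion in Chebyshev polynomials shows that their coefficients are at most $C^N$ in modulus. Averaging (A15) over the units thus gives unbiased $\hat A$ and $\hat a$ with root mean squared error at most
$$
n^{-1/2}C^NN^{N/2}=n^{-\epsilon/2+o(1)}.
$$
By (A5)–(A7), the risk is at most $\{\mathcal K_r+\epsilon+o(1)\}Lh^r$. Now let $\epsilon\downarrow0$.

*Lower bound.* Take a smooth positive density on $[x_-,x_+]$ that equals a constant greater than $f_0$ on $I$. Approximating it in $C^1$ and renormalizing gives a polynomial density $f$ on $[x_-,x_+]$, of fixed degree $d$, that satisfies Condition 3.

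Let $N=\lceil(1+\epsilon)\log n/\log\log n\rceil$. The derivative of $\theta_0$ with respect to $\varrho$ is nonzero. We may therefore decrease $\varrho$ by $O(1/N)$ so that $\mathcal E_r(N\theta_0)=\mathcal K_r$. Then $x(\theta)$ ranges over a subinterval of $[x_-,x_+]$, and $\varrho\sin\theta_0\to|x_-x_+|^{1/2}$.

Put $P_0(\theta)=\operatorname{sgn}\sin N\theta$. For $1\le k\le r$, let $P_k$ be the periodic primitive of $\varrho\sin\theta\,P_{k-1}(\theta)$ with mean zero. By induction, every frequency of $P_k$ is within $k$ of an odd multiple of $N$, so these primitives exist when $N>r$. For $k\ge1$, $P_k$ is odd and continuous, and hence vanishes at $0$ and $\pi$.

Define $P\{x(\theta)\}=P_r(\theta)$ for $0\le\theta\le\pi$, and $P=0$ elsewhere. As $dP_k/dx=P_{k-1}$, the derivative $P^{(r-1)}$ is Lipschitz with constant one on the whole line. The $r$ operations above send $e^{\mathrm ilN\theta}$, for odd $l$, to
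$$
e^{\mathrm ilN\theta}\big[\{\varrho\sin\theta/(\mathrm ilN)\}^r+O(|lN|^{-r-1})\big].
$$
Summing over the Fourier series of $P_0$ gives, uniformly in $\theta$,
$$
P_r(\theta)=(\varrho\sin\theta/N)^r\,\mathcal E_r(N\theta)+O(N^{-r-1}).\tag{A16}
$$
For large $n$, the functions $g_\pm=1/2\pm LP$ therefore satisfy Condition 1, and they satisfy Condition 2 on the whole line.

For odd $k$, every frequency of $P_r^k$ is within $rk$ of an odd multiple of $N$. Hence, if also $j+rk<N-d-1$,
$$
\int x^jP(x)^kf(x)\,dx=\frac\varrho2\int_{-\pi}^{\pi}x(\theta)^jf\{x(\theta)\}\sin\theta\,P_r(\theta)^k\,d\theta=0.\tag{A17}
$$

Let $q_\pm$ be the densities of $(\bar Y,U)$ under $(f,g_\pm)$, and put $\|q\|_0^2=\int|q|^2/q_{0,2/5}$. For large $n$ we have $q_\pm\ge c\,q_{0,2/5}$. For complex $x$ and $|w|\le1/10$, the map $(x,w)\mapsto q_{x,1/2+w}$ is holomorphic in this norm and bounded by $Ce^{C|x|^2}$, because $2\operatorname{Re}(1/2+w)^{-1}\ge10/3>5/2$.

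By Cauchy's estimates on $|x|=N^{1/2}$, $|w|=1/10$, the coefficient of $x^jw^k$ has norm at most $C^NN^{-j/2}10^k$. In $q_+-q_-$ the terms with even $k$ cancel, and those covered by (A17) vanish. Since $|P|\le CN^{-r}$,
$$
\|q_+-q_-\|_0\le C^N\sum_{j+rk\ge N-d-1}(CN^{-1/2})^{j+rk}\le C^NN^{-N/2}.
$$
The chi-squared divergence is thus at most $C^NN^{-N}=o(1/n)$. By (A16),
$$
g_+(0)-g_-(0)=\{2+o(1)\}\,\mathcal K_rL\,|x_-x_+|^{r/2}N^{-r}.
$$
Applying the two-point bound and letting $\epsilon\downarrow0$ proves both assertions. ∎
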